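\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\CCC}{\mathbf{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}

\title{The price of universal probability-free prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The universal prediction system of Vovk and Pavlovic matches every prediction
  system of prefix complexity $k$ that is allowed $N$ errors, provided it is
  itself allowed $O(2^kN)$ errors. They asked whether this bound is tight.
  We improve it by showing that only the complexity conditional on the initial
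  data has to be paid for, and we find the optimal worst-case bound, to within
  a constant factor, as a function of $k$ and $N$. It is $o(2^k)N$ uniformly
  in $N$, but the uniform saving has no computable rate. For large $N$ we also
  find the optimal factor along every individual data sequence. Finally, we
  characterize the universal randomness-type prediction system and show that it
  dominates conformal prediction without the IID assumption.
\end{abstract}

\section{Introduction}

This paper is about online binary classification without statistical
assumptions, in the setting of Vovk and Pavlovic \cite{VP}. Let $\mathbf{X}$ be
a finite non-empty set of \emph{objects}, and let
$\ZZ:=\mathbf{X}\times\{0,1\}$. An \emph{observation} $(x,y)\in\ZZ$ is an object
together with its \emph{label}. The observations in an \emph{infinite data
sequence}
\[
  \omega=((x_1,y_1),(x_2,y_2),\ldots)\in\ZZ^{\infty}
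\]
arrive one at a time, and each label is to be predicted from its object and the
earlier observations.

We write $|\sigma|$ for the length of a finite data sequence $\sigma\in\ZZ^*$,
$\omega^l$ for the first $l$ observations in $\omega$, and $\Sigma(\omega)$ for
the set of all finite prefixes of $\omega$. Prefixes whose length is a power of
two will occur often, and we abbreviate
\[
  \omega[m]:=\omega^{2^m}.
\]
A \emph{situation} is a pair $s=(\sigma,x)\in\ZZ^*\times\mathbf{X}$, and $(s,y)$
is $\sigma$ followed by $(x,y)$. We fix $\mathbf{x}\in\mathbf{X}$ and let $o$ be
the constant sequence $((\mathbf{x},0),(\mathbf{x},0),\ldots)$.

Logarithms are binary, $\NN:=\{1,2,\ldots\}$, and $\NN_0:=\NN\cup\{0\}$. Finite
objects are identified with elements of $\NN_0$, pairs being coded by Cantor's
pairing function. The notation $f\asymp g$ means $f=O(g)$ and $g=O(f)$.
Constants, explicit or implicit, never depend on the data sequence.

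\subsection*{Contents of the paper}

A prediction system is used at a \emph{level} $N$, which bounds the number of
its errors. The main result of \cite{VP} (Theorems~1 and~3 there) is that one
system $\cU$, used at level
\begin{equation}\label{eq:VP}
  c\,2^{K(\cL)}N,
\end{equation}
is at least as precise as any system $\cL$ used at level $N$; here $K$ is prefix
complexity. Theorem~4 of \cite{VP} is a lower bound of the same form with plain
complexity in place of $K$. The conclusion of \cite{VP} asks whether the lower
bound holds, or almost holds, for $K$.

We call the least sufficient level of $\cU$ the \emph{price} of universality.
After the definitions in Section~\ref{sec:definitions} we prove the following.
\begin{itemize}
\item
  The complexity in \eqref{eq:VP} can be conditioned on the data: along
  $\omega$, level $O(M)$ suffices whenever $M$ is a power of two and
  $M\ge2^{K(\cL\mid\omega^M)}N$ (Section~\ref{sec:universal}).
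\item
  The price of matching all systems of prefix complexity at most $k$ at level
  $N$ is, to within a constant factor, $2^{k-K(k)+\delta}N$, where $\delta$ is
  given by a fixed-point formula. Along the most favourable data sequence it is
  $2^{k-K(k)}N$, which answers the question of \cite{VP} in the negative
  (Section~\ref{sec:worst}).
\item
  A similar formula holds along every data sequence, with an error of
  $O(\log\delta)$ in the exponent, and this error does occur
  (Section~\ref{sec:individual}).
\item
  The constant $c$ in \eqref{eq:VP} can be replaced by a function of
  $k=K(\cL)$ tending to zero. The optimal rate is
  $\tau(k):=\sum_{j\ge k}2^{-K(j)}$, to within a factor polylogarithmic in
  $1/\tau(k)$ (Section~\ref{sec:constant}).
\item
  As $N\to\infty$, the complexity that matters along $\omega$ is prefix
  complexity relative to the Turing jump of $\omega$ (Section~\ref{sec:large}).
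\end{itemize}
Sections~\ref{sec:randomness} and~\ref{sec:conformal} are about the second
universal system of \cite{VP}, which controls the rate of errors rather than
their number. The former gives a characterization of it, which \cite{VP} also
asked for.

The closest continuation of \cite{VP} is the paper by Andreev, Posobin, and Shen
\cite{APS}, which gives several equivalent definitions of plain time complexity.
Our fixed-point formulas are modelled on results of Levin and of Bauwens and
Shen \cite{BS1}. These and other borrowed ideas are credited where they are
used.

\section{Prediction systems and their complexity}
\label{sec:definitions}

We first recall some definitions from \cite{VP}. A \emph{law of nature}, or
simply a \emph{law}, is a recursively enumerable prefix-free subset of $\ZZ^*$;
its elements are the data sequences that falsify it. A \emph{prediction system}
is a uniformly recursively enumerable sequence $\cL=(L_1,L_2,\ldots)$ of laws.
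At level $N$ it outputs the prediction sets
\[
  \Pi^N_{\cL}(s):=\{y\mid(s,y)\notin\cL_{\le N}\},
  \qquad\text{where}\quad
  \cL_{\le N}:=\bigcup_{j\le N}L_j.
\]
Since laws are prefix-free,
\begin{equation}\label{eq:count}
  |\cL_{\le N}\cap\Sigma(\omega)|\le N
\end{equation}
for all $\omega$. By \cite[Theorem~1]{VP} there is a \emph{universal} system
$\cU$: for each $\cL$ there is $c$ such that
$\cL_{\le N}\subseteq\cU_{\le cN}$ for all $N$. We fix any such $\cU$.

Let $V(p,w)$ be an optimal prefix-free machine with program $p$ and condition
$w$. It defines the prefix complexities $K(a\mid w)$ and $K(a)$; a superscript
on $K$ denotes an oracle. We need the following standard facts (see, e.g.,
\cite[Chapter~3]{DH}).
\begin{itemize}
\item
  Kraft's inequality: $\sum_a2^{-K(a\mid w)}\le1$.
\item
  The coding theorem: if $Q(a\mid w)\ge0$ is lower semicomputable and
  $\sum_aQ(a\mid w)\le1$ for all $w$, then
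  $K(a\mid w)\le-\log Q(a\mid w)+O(1)$. If one algorithm defines such a $Q$ for
  every oracle, the relativized inequality holds with a constant independent of
  the oracle.
\item
  Chaitin's counting theorem: $|\{a\mid K(a)\le k\}|=O(2^{k-K(k)})$.
\end{itemize}
As $K(t)\le2\log(t+1)+O(1)\le t/2+O(1)$, we also have, for $m,t\in\NN_0$,
\begin{equation}\label{eq:shift}
  \begin{aligned}
    K(a\mid m+t)&\le K(a\mid m)+t/2+O(1),\\
    K(a\mid\omega[m+t])&\le K(a\mid\omega[m])+t/2+O(1).
  \end{aligned}
\end{equation}

Any program $e$ enumerating pairs $(\sigma,j)$ defines a prediction system: put
$\sigma$ into $L_j$ unless this would destroy prefix-freeness. We call $e$ an
\emph{index} of that system. Let $K(\cL\mid w)$ be the minimum of $K(e\mid w)$
over the indices $e$ of $\cL$, and similarly without a condition or with an
oracle. A prefix-free description language in the sense of \cite{VP} yields a
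prefix-free machine that outputs indices, and conversely. So our $K(\cL)$ differs
from theirs by $O(1)$, and the proofs below apply to either version. A family
$(\cA^a)_{a\in\NN_0}$ of prediction systems is \emph{computable} if an index of
$\cA^a$ can be computed from $a$.

The \emph{price} of $\cL$ at level $N$ along $\omega$ is
\[
  \lambda_{\omega}(\cL,N)
  :=
  \min\{M\in\NN\mid\cL_{\le N}\cap\Sigma(\omega)\subseteq\cU_{\le M}\}.
\]
Our main objects of study are
\[
  F_{\omega}(k,N):=\max_{\cL:K(\cL)\le k}\lambda_{\omega}(\cL,N),
  \qquad
  F(k,N):=\max_{\omega}F_{\omega}(k,N).
\]
Thus $F(k,N)$ is the least $M$ such that $\cL_{\le N}\subseteq\cU_{\le M}$
whenever $K(\cL)\le k$, and \eqref{eq:VP} says that $F(k,N)=O(2^kN)$. We always
assume that $k$ exceeds a suitable constant; for very small $k$ there may be no
systems to match.

\section{Universal prediction and conditional complexity}
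\label{sec:universal}

A system working at level $M$ can afford to err on each of the first $M$
observations. It can then use those observations to decide which competitors to
follow.

\begin{theorem}\label{thm:main}
  There is $c\in\NN$ with the following property. Let $\cL$ be a prediction
  system, $N\in\NN$, $\omega\in\ZZ^{\infty}$, and let $M\in\{1,2,4,\ldots\}$
  satisfy
  \begin{equation}\label{eq:main}
    2^{K(\cL\mid\omega^M)}N\le M.
  \end{equation}
  Then $\lambda_{\omega}(\cL,N)\le cM$, and
  $\Pi^{cM}_{\cU}(s)\subseteq\Pi^N_{\cL}(s)$ in all situations
  $s=(\omega^{l-1},x_l)$, $l\in\NN$.
\end{theorem}

\begin{proof}
  For each power of two $M$ define laws $W_1,\ldots,W_M$ as follows. For each
  $\rho\in\ZZ^M$ enumerate, without repetitions, the pairs $(p,j)$ such that
  $V(p,\rho)$ is defined and $1\le j\le2^{-|p|}M$. There are at most $M$ of
  them, since the domain of $V(\cdot,\rho)$ is prefix-free. If $(p,j)$ is the
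  $i$th pair, put into $W_i$ all extensions of $\rho$ that belong to the $j$th
  law of the system with index $V(p,\rho)$. Extensions of different
  $\rho\in\ZZ^M$ are incomparable, and so $W_i$ is prefix-free.

  List the blocks $(\ZZ^0,\ldots,\ZZ^M,W_1,\ldots,W_M)$ for $M=1,2,4,\ldots$
  one after another. This gives a prediction system $\mathcal{W}$ in which the
  block for $M$ lies among the first $6M$ laws.

  Under \eqref{eq:main} there is a program $p$ such that $V(p,\omega^M)$ is an
  index of $\cL$ and $N\le2^{-|p|}M$. Hence $\mathcal{W}_{\le6M}$ contains each
  $\sigma\in\cL_{\le N}$ that has length at most $M$ or extends $\omega^M$.
  Every prefix of $\omega$ and every $(s,y)$ with $s=(\omega^{l-1},x_l)$ is of
  one of these two kinds. It remains to apply the universality of $\cU$ to the
  single system $\mathcal{W}$.
\end{proof}

Theorem~\ref{thm:main} implies \eqref{eq:VP}, as
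$K(\cL\mid\omega^M)\le K(\cL)+O(1)$. It can be exponentially better. For
example, if the labels in $\omega$ begin with a shortest description of $\cL$,
the level is $O(K(\cL)+N)$. Conditioning on past data was used in a different
setting, that of probabilistic prediction, by Chernov, Hutter, and Schmidhuber
\cite{CHS}.

Since $M$ appears on both sides of \eqref{eq:main}, we need notation for the
least solution. For $a,u\in\NN_0$ set
\begin{align*}
  \delta_{\omega}(a,u)&:=\min\{d\in\NN_0\mid K(a\mid\omega[u+d])\le d\},\\
  \delta(a,u)&:=\min\{d\in\NN_0\mid K(a\mid u+d)\le d\}.
\end{align*}
Both are at most $K(a)+O(1)$. Levin's formula (see \cite{BS1}) says that
$\delta(a,0)$ is the plain complexity of $a$ to within $O(1)$. The next lemma is
the usual stability argument for such fixed points.

\begin{lemma}\label{lem:stable}
  Let $m,r\in\NN_0$. If $K(a\mid\omega[m])\le m-u+r$, then
  $u+\delta_{\omega}(a,u)\le m+2r+O(1)$. If $K(a\mid m)\le m-u+r$, then
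  $u+\delta(a,u)\le m+2r+O(1)$. In particular,
  \begin{equation}\label{eq:deltas}
    \delta_{\omega}(a,u)\le\delta(a,u)+O(1),
    \qquad
    \delta_o(a,u)=\delta(a,u)+O(1).
  \end{equation}
\end{lemma}

\begin{proof}
  By \eqref{eq:shift}, the first assumption gives
  $K(a\mid\omega[m+t])\le m+t-u$ for some $t=2r+O(1)$, and so
  $\delta_{\omega}(a,u)\le m+t-u$. The second statement is proved in the same
  way. For \eqref{eq:deltas} notice that $m$ can be computed from $\omega[m]$,
  and $o[m]$ from $m$.
\end{proof}

\begin{corollary}\label{cor:upper}
  For each computable family $(\cA^a)$ and each constant $c\in\NN_0$,
  \[
    \log\lambda_{\omega}(\cA^a,2^{u+c})\le u+\delta_{\omega}(a,u)+O(1)
  \]
  uniformly in $a$, $u$, and $\omega$.
\end{corollary}

\begin{proof}
  Let $m:=u+\delta_{\omega}(a,u)$. By \eqref{eq:shift},
  $K(\cA^a\mid\omega[m+t])\le m-u+t/2+O(1)$. So \eqref{eq:main} holds for
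  $N=2^{u+c}$ and $M=2^{m+t}$ if $t$ is a sufficiently large constant.
\end{proof}

For lower bounds we use the systems from the proof of \cite[Theorem~4]{VP}. The
\emph{clock} $\cT^a$, $a\in\NN_0$, is the system whose $j$th law is
$\ZZ^{2^a(2j-1)}$. Different laws of the clocks are falsified at different
times. We extract from this a bound for each individual clock.

\begin{lemma}\label{lem:clock}
  If $\lambda_{\omega}(\cT^a,N)\le2^m$, where $m\in\NN_0$, then
  \[
    K^{\omega}(a\mid m)\le m-\log N+O(1).
  \]
  For $\omega=o$ the oracle can be omitted.
\end{lemma}

\begin{proof}
  The function
  \[
    Q(a\mid m):=2^{-m}\bigl|\{j\in\NN\mid\omega^{2^a(2j-1)}\in\cU_{\le2^m}\}\bigr|
  \]
  is lower semicomputable with oracle $\omega$, and $\sum_aQ(a\mid m)\le1$ by
  \eqref{eq:count}. The assumption gives $Q(a\mid m)\ge2^{-m}N$. Now apply the
  coding theorem.
\end{proof}

\begin{corollary}\label{cor:clock}
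  $\log\lambda_o(\cT^a,2^u)=u+\delta(a,u)+O(1)$.
\end{corollary}

\begin{proof}
  The upper bound follows from Corollary~\ref{cor:upper} and \eqref{eq:deltas},
  and the lower bound from Lemmas~\ref{lem:clock} and~\ref{lem:stable}.
\end{proof}

So along $o$ Theorem~\ref{thm:main} is tight for every clock and every level.
Along $o$ the theory of \cite{VP} reduces to that of plain Kolmogorov complexity
$C$ (see Section~11 there), and Corollary~\ref{cor:clock} is essentially a form
of the additivity theorem of Bauwens and Shen \cite{BS1}:
$m=K(a\mid m)+C(b\mid a,m)+O(1)$ for $m=C(a,b)$.

\section{Worst-case price}
\label{sec:worst}

In Sections~\ref{sec:worst}--\ref{sec:large} we use the notation
\[
  k^*:=(k,K(k)),
  \qquad
  u:=k-K(k)+\lceil\log N\rceil.
\]
The following lemma says that the class of all systems of complexity at most $k$
behaves like a single system that knows $k^*$ and works at level $2^u$.

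\begin{lemma}\label{lem:class}
  \textup{(a)} There are a computable family $(\cA^a)$ and $c\in\NN$ such that
  \[
    F_{\omega}(k,N)\le\lambda_{\omega}(\cA^{k^*},2^{u+c})
  \]
  for all $k$, $N$, and $\omega$.

  \textup{(b)} For each computable family $(\cB^a)$ there is $c\in\NN$ such that
  \[
    F_{\omega}(k,N)\ge\lambda_{\omega}(\cB^{k^*},2^{u-c})
  \]
  for all sufficiently large $k$, all $N$, and all $\omega$.
\end{lemma}

\begin{proof}
  (a) By the counting theorem we can compute from $k^*$ an upper bound
  $R=O(2^{k-K(k)})$ on the number of indices $e$ with $K(e)\le k$. Enumerate
  these indices as $e_1,e_2,\ldots$\,. For $1\le i\le R$, let law number
  $(j-1)R+i$ of $\cA^{k^*}$ be the $j$th law of the system with index $e_i$; it
  stays empty if $e_i$ never appears. Then $\cL_{\le N}\subseteq\cA^{k^*}_{\le RN}$
  whenever $K(\cL)\le k$, and $RN=O(2^u)$.

  (b) Let $\cB^{k^*}=(B_1,B_2,\ldots)$, $0\le t\le k-K(k)$, and
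  $R:=2^{k-K(k)-t}$. Split $\cB^{k^*}$ into the systems
  \[
    \cL(i):=(B_i,B_{R+i},B_{2R+i},\ldots),\qquad i=1,\ldots,R.
  \]
  We can describe $\cL(i)$ by a shortest program for $t$, then a shortest
  program for $k$, and then exactly $k-K(k)-t$ bits for $i$. The second program
  reveals both $k$ and its own length $K(k)$, and so the description is
  self-delimiting. Therefore $K(\cL(i))\le k-t+K(t)+O(1)$, which is at most $k$
  if $t$ is a sufficiently large constant. The union of the sets
  $\cL(i)_{\le N}$ is $\cB^{k^*}_{\le RN}$, and $RN\ge2^{u-t-1}$.
\end{proof}

\begin{theorem}\label{thm:exact}
  Uniformly in $k$ and $N$,
  \begin{align}
    F(k,N)\asymp F_o(k,N)&\asymp2^{k-K(k)+\delta(k^*,u)}N,\label{eq:max}\\
    \min_{\omega}F_{\omega}(k,N)&\asymp2^{k-K(k)}N.\label{eq:min}
  \end{align}
\end{theorem}

\begin{proof}
  Lemma~\ref{lem:class}(a) and Corollary~\ref{cor:upper} give
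  \begin{equation}\label{eq:upper}
    \log F_{\omega}(k,N)\le u+\delta_{\omega}(k^*,u)+O(1).
  \end{equation}
  Together with \eqref{eq:deltas} this proves the upper bound in \eqref{eq:max}.
  If the labels in $\omega$ begin with $1^k01^{K(k)}0$, a string of length less
  than $2^u$, then $K(k^*\mid\omega[u])=O(1)$. So $\delta_{\omega}(k^*,u)=O(1)$
  by Lemma~\ref{lem:stable}, which proves the upper bound in \eqref{eq:min}.

  For the lower bounds apply Lemma~\ref{lem:class}(b) to the clocks:
  \begin{equation}\label{eq:lower}
    F_{\omega}(k,N)\ge\lambda_{\omega}(\cT^{k^*},2^{u-c}).
  \end{equation}
  By \eqref{eq:count} the right-hand side is at least $2^{u-c}$, which completes
  the proof of \eqref{eq:min}. For $m:=\lceil\log F_o(k,N)\rceil$,
  \eqref{eq:lower} and Lemma~\ref{lem:clock} give $K(k^*\mid m)\le m-u+O(1)$.
  Hence $u+\delta(k^*,u)\le m+O(1)$ by Lemma~\ref{lem:stable}.
\end{proof}

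With prefix complexity in place of plain, Theorem~4 of \cite{VP} would say that
$F_{\omega}(k,N)\ge c2^kN$ for all $k$, $N$, and $\omega$. By \eqref{eq:min}
this is false, and the missing factor is $2^{-K(k)}$ for every $k$ and $N$.

\begin{remark}
  At small levels almost all of this factor is saved even in the worst case.
  Let $p$ be a shortest program for the pair $(K(k),\lceil\log N\rceil)$. From
  $p$ and $u+|p|$ we can compute $k^*$, and so $\delta(k^*,u)\le|p|+O(1)$ by
  Lemma~\ref{lem:stable}. For fixed $N$ this gives
  $F(k,N)=O(2^{k-K(k)}\log^2k)$. For $N=1$ a saving of this kind can also be
  seen from \cite[Theorem~6]{VP} and Solovay's relations between $C$ and $K$
  (see \cite[Chapter~4]{DH}).
\end{remark}

\section{Price along individual data sequences}
\label{sec:individual}

We now show that \eqref{eq:upper} is almost tight for every $\omega$. Clocks are
not enough for this, because they may act so late that the data have already
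disclosed $k^*$. We replace them by systems that act early, at scattered times.
In this section $\delta_{\omega}$ stands for $\delta_{\omega}(k^*,u)$, which is
$O(\log k)$.

\begin{theorem}\label{thm:individual}
  Uniformly in $k$, $N$, and $\omega$,
  \[
    u+\delta_{\omega}-8\log(\delta_{\omega}+2)-O(1)
    \le\log F_{\omega}(k,N)\le
    u+\delta_{\omega}+O(1).
  \]
\end{theorem}

\begin{proof}
  Only the lower bound remains to be proved. We start with the standard random
  construction of a disperser. For large $v$ and $1\le d\le v$ set
  \[
    I:=\{1,\ldots,2^{v+d+1}\},\qquad
    D:=\lfloor2^{v-1}/d^2\rfloor,\qquad
    t:=d^22^{d+4}.
  \]
  We claim that there are sets $A(a,v,d)\subseteq I$, $0\le a<2^v$, of size at
  most $D$ such that
  \begin{equation}\label{eq:disperser}
    S\subseteq I,\ |S|\le|I|/2
    \quad\Longrightarrow\quad
    |\{a\mid A(a,v,d)\subseteq S\}|<t.
  \end{equation}
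  Indeed, form each set from $D$ independent uniformly distributed points of
  $I$. The union bound over $S$ and over $t$ distinct values of $a$ shows that
  \eqref{eq:disperser} fails with probability at most $2^{|I|+vt-Dt}$. This is
  less than $1$, since for large $v$ we have $D-v\ge2^{v-2}/d^2$ and hence
  $t(D-v)\ge2|I|$. Such sets can be found by exhaustive search.

  Define a computable family $(\cB^a)$ as follows. For each large $v$ with
  $2^v>a$, place the laws $\ZZ^l$, $l\in\bigcup_{d=1}^vA(a,v,d)$, in positions
  $2^v+1,\ldots,2^{v+1}$ of $\cB^a$. There is enough room, as $\sum_dd^{-2}<2$.
  All other laws are empty.

  Take $c$ from Lemma~\ref{lem:class}(b) for this family, and set
  \[
    v:=u-c-1,\qquad d:=\max(1,\lceil\log F_{\omega}(k,N)\rceil-v).
  \]
  By \eqref{eq:min} and \eqref{eq:upper},
  \begin{equation}\label{eq:vd}
    v+d=\log F_{\omega}(k,N)+O(1),\qquad d\le\delta_{\omega}+O(1).
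  \end{equation}
  For large $k$ we have $v\ge k/2$, $d\le v$, and $k^*<2^v$. The set
  \[
    S:=\{l\in I\mid\omega^l\in\cU_{\le2^{v+d}}\}
  \]
  has at most $|I|/2$ elements by \eqref{eq:count}, and it includes $A(k^*,v,d)$
  by Lemma~\ref{lem:class}(b). Given $d$ and $\omega[v+d+1]$, we can find $v$,
  enumerate $S$, and so enumerate the fewer than $t$ numbers $a$ in
  \eqref{eq:disperser}. Therefore
  \[
    K(k^*\mid\omega[v+d+1])\le K(d)+\log t+O(1)\le d+4\log d+O(1).
  \]
  Lemma~\ref{lem:stable} gives $u+\delta_{\omega}\le v+d+8\log d+O(1)$, and it
  remains to use \eqref{eq:vd}.
\end{proof}

The logarithmic term has the right order of magnitude.

\begin{theorem}\label{thm:log}
  There is a sequence of triples $(k,N,\omega)$ along which
  $\delta_{\omega}\to\infty$ and
  \[
    \log F_{\omega}(k,N)\le u+\delta_{\omega}-\tfrac12\log\delta_{\omega}+O(1).
  \]
\end{theorem}

\begin{proof}
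  The data will disclose $k^*$ at a time that the competitors cannot guess. Let
  $g\in\NN$ be large, $h:=4^g$, and $J:=\{2^h,\ldots,2^{h+1}-1\}$. We choose $u$
  first: $u:=2^w$, where $w\ge2^{h+1}$ codes $g$ and the list $(K(k))_{k\in J}$.
  Every integer within distance $h$ of $u$ determines $u$ and $g$.

  To choose $k$ we adapt the game that Bauwens and Shen \cite{BS2}, following
  Kalinina, use to prove G\'acs's theorem on the complexity of complexity. A
  token starts at position $(2^h,h)$. At position $(k,i)$ it waits until one of
  the following conditions is discovered to hold, and then moves:
  \begin{itemize}
  \item if $K(i\mid k^*,u)<2g-1$, to $(k,i-1)$;
  \item if $\delta(k^*,u)<i$, to $(k+1,h)$.
  \end{itemize}
  This process is computable given $u$. By Kraft's inequality, for each $k$
  fewer than $h/2$ values of $i$ satisfy the first condition, and for each $i$
  fewer than $2^i$ values of $k$ satisfy the second. So the token stays in
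  $J\times(h/2,h]$, and it visits at most $2^i$ positions with second coordinate
  $i$. It eventually stops, and its final position $(k,i)$ satisfies
  \begin{equation}\label{eq:token}
    K(i\mid k^*,u)\ge2g-1,\qquad
    \delta(k^*,u)\ge i,\qquad
    K(k^*\mid u,i)\le i+O(1).
  \end{equation}

  Set $N:=2^{u-k+K(k)}$ and $T:=2^{u+i}$. Let $\omega$ have objects $\mathbf{x}$
  and labels $0^T1^k01^{K(k)}00\ldots$\,. Lemma~\ref{lem:stable} and
  \eqref{eq:token} give $\delta_{\omega}\le i+O(1)$. Since $\omega^T=o^T$, they
  also give $\delta_{\omega}\ge\min(i,\delta_o)\ge i-O(1)$. Thus
  $\delta_{\omega}=i+O(1)$ and $g=\frac12\log\delta_{\omega}+O(1)$.

  Let $m:=u+i-g\ge u$ and $E:=\cA^{k^*}_{\le2^{u+c}}$, with $\cA$ and $c$ as in
  Lemma~\ref{lem:class}(a). It suffices to show that each $\omega^l\in E$
  belongs to $\cU_{\le O(2^m)}$. Three ranges of $l$ are covered at level
  $O(2^m)$ by systems that do not depend on $g$:
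  \begin{itemize}
  \item
    For $l\le2^m$ use $(\ZZ^0,\ZZ^1,\ldots)$.
  \item
    For $T<l\le T+k+K(k)+2$ use the system whose $j$th law is falsified $j-1$
    steps after the first label $1$.
  \item
    For larger $l$ use the system whose $j$th law reads a pair $a$ off the
    labels, starting at the first $1$, and then follows the $j$th law of $\cA^a$.
  \end{itemize}
  In the remaining range $2^m<l\le T$ we have $\omega^l=o^l$. For $d\in\NN$ set
  \[
    E_d:=\{l\mid2^{u+d-1}<l\le2^{u+d},\ o^l\in E\}.
  \]
  The coding theorem applied to $Q(d\mid k^*,u):=2^{-u-c}|E_d|$ gives
  $|E_d|=O(2^{u-K(d\mid k^*,u)})$. For $i-g<d\le i$, \eqref{eq:token} implies
  $K(d\mid k^*,u)\ge2g-2\log g-O(1)$. So the union of these $g$ sets $E_d$ has
  $O(g^32^{u-2g})$ elements.

  Let $\mathcal{E}$ be the system that lists the laws $\ZZ^l$ for $l$ in this
  union in the order of their enumeration, the other laws being empty. As $m$
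  determines $u$, $g$, and $i$, \eqref{eq:token} gives
  $K(\mathcal{E}\mid\omega[m])\le i+O(1)$. For large $g$,
  \[
    2^{i+O(1)}g^32^{u-2g}\le2^m,
  \]
  and Theorem~\ref{thm:main} applies to $\mathcal{E}$ with $M=2^m$.
\end{proof}

\section{The best factor independent of the level}
\label{sec:constant}

The smallest factor that can replace $c2^k$ in \eqref{eq:VP} for all $N$ and all
systems of complexity at most $k$ is
\[
  G(k):=\sup_N\frac{F(k,N)}{N}.
\]
We will express it through the tail of the \emph{a priori} semimeasure:
\[
  \tau(k):=\sum_{j\ge k}2^{-K(j)},
  \qquad
  b(k):=\lfloor-\log\tau(k)\rfloor.
\]
The function $b$ is the inverse of a busy beaver function studied by G\'acs
\cite{Gacs} and Andreev \cite{Andreev}. It appears here because every number
$m\ge k$ carries about $b(k)$ bits of information on $k^*$.

\begin{theorem}\label{thm:constant}
  Let $h(k):=\max_{m\ge k}K(k^*\mid m)$. Then
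  \begin{equation}\label{eq:G}
    G(k)\asymp2^{k-K(k)+h(k)},
  \end{equation}
  and, for some constant $c$,
  \begin{equation}\label{eq:tail}
    c^{-1}\tau(k)2^k\le G(k)\le c\,2^{K(b(k))}\tau(k)2^k.
  \end{equation}
  For a computable nondecreasing $f:\NN_0\to\NN$, the bound
  $G(k)=O(f(b(k))\tau(k)2^k)$ holds if and only if $\sum_n1/f(n)<\infty$.
\end{theorem}

\begin{proof}
  We start with \eqref{eq:G}. As $N$ varies, $u$ takes all integer values from
  $k-K(k)\ge k/2$ on. By \eqref{eq:max} we have to show that
  $\max_u\delta(k^*,u)=h(k)+O(1)$. If $d:=\delta(k^*,u)$ is positive, its
  minimality gives
  \[
    d\le K(k^*\mid u+d-1)\le K(k^*\mid2(u+d))+O(1)\le h(k)+O(1).
  \]
  Conversely, let $m\ge k$, $j:=K(k^*\mid2m)$, and $u:=2m-j\ge k$. Then
  $d:=\delta(k^*,u)\le j$, and \eqref{eq:shift} gives
  \[
    j=K(k^*\mid u+j)\le d+(j-d)/2+O(1).
  \]
  So $d\ge j-O(1)\ge K(k^*\mid m)-O(1)$, which proves \eqref{eq:G}.

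  For the lower bound in \eqref{eq:tail} apply the coding theorem to
  $Q(a):=\sum_m2^{-K(m)-K(a\mid m)}$. Since $Q(k^*)\ge\tau(k)2^{-h(k)}$, we
  obtain
  \[
    K(k)\le K(k^*)+O(1)\le h(k)-\log\tau(k)+O(1),
  \]
  as required.

  For the upper bound consider the programs $p$ that halt with empty condition.
  Give $p$ the weight $2^{-|p|}$, and let $t(p)$ be the maximum of its length,
  its output, and its running time. By the coding theorem there is $c_1\in\NN$
  such that the programs with $t(p)=j$ have total weight at most $c_12^{-K(j)}$.
  Hence the programs with $t(p)\ge k$ have total weight at most $c_1\tau(k)$.

  Given $m,b\in\NN_0$, form two lists. The first is finite and computable; it
  consists of the programs with $t(p)\le m$, sorted by decreasing $t(p)$. The
  second is an enumeration of the programs with $t(p)>m$. In each list retain
  the longest initial segment of weight at most $c_12^{-b}$. The retained
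  programs are enumerable uniformly in $(m,b)$ and have total weight at most
  $2c_12^{-b}$. By the coding theorem each of them satisfies
  \[
    K(p\mid m,b)\le|p|-b+O(1).
  \]
  Now let $m\ge k$ and $b:=b(k)$. The programs with $t(p)\ge k$ make up an
  initial segment of the first list and the whole of the second, and
  $\tau(k)\le2^{-b}$. So all of them are retained. One of them is a shortest
  program for $k$, from which $k^*$ can be computed. Therefore
  \[
    h(k)\le K(k)-b(k)+K(b(k))+O(1),
  \]
  which completes the proof of \eqref{eq:tail}.

  If $\sum_n1/f(n)<\infty$, the coding theorem gives $2^{K(n)}=O(f(n))$, and the
  stated bound follows from \eqref{eq:tail}. Conversely, suppose that it holds.
  By \eqref{eq:G},
  \[
    \frac{2^{-K(k)}}{\tau(k)f(b(k))}=O(2^{-h(k)}).
  \]
  Moreover, $\sum_k2^{-h(k)}\le1$: for a finite set of values of $k$, take $m$
  exceeding all of them and use Kraft's inequality. Set
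  $\beta(k):=-\log\tau(k)$. Since $K(k+1)\le K(k)+O(1)$, we have
  $\tau(k)=O(\tau(k+1))$, and so
  \[
    \beta(k+1)-\beta(k)
    =\log\left(1+\frac{2^{-K(k)}}{\tau(k+1)}\right)
    =O\left(\frac{2^{-K(k)}}{\tau(k)}\right).
  \]
  As $f$ is nondecreasing,
  \[
    \sum_k\int_{\beta(k)}^{\beta(k+1)}\frac{ds}{f(\lfloor s\rfloor)}
    \le\sum_k\frac{\beta(k+1)-\beta(k)}{f(b(k))}<\infty.
  \]
  Since $\beta(k)\to\infty$, this means that $\sum_n1/f(n)<\infty$.
\end{proof}

\begin{corollary}\label{cor:little-o}
  There is a function $\epsilon(k)\to0$ such that, for all $\cL$ and $N$,
  \[
    \cL_{\le N}\subseteq\cU_{\le\epsilon(K(\cL))2^{K(\cL)}N}.
  \]
  No computable positive rational-valued function tending to zero has this
  property.
\end{corollary}

\begin{proof}
  By \eqref{eq:tail}, $2^{-k}G(k)=O((b(k)+1)^22^{-b(k)})\to0$, which proves the
  first statement. Suppose $\epsilon$ is computable, and set
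  $\epsilon'(k):=\max_{j\le k}\epsilon(j)2^{j-k}$. Then $\epsilon'$ is computable
  and tends to zero, and $G(k)\le\epsilon'(k)2^k$. So $\tau(k)=O(\epsilon'(k))$
  by \eqref{eq:tail}. Let $k_i$ be the least $k\ge i$ with
  $\epsilon'(k)\le2^{-i}$. Then $\tau(k_i)=O(2^{-i})$, whereas
  $\tau(k_i)\ge2^{-K(k_i)}$ and $K(k_i)\le2\log i+O(1)$. This is a contradiction.
\end{proof}

This completes the answer to the question of \cite{VP}. A lower bound of order
$2^kN$ fails even if we may choose $N$ and $\omega$ for each $k$. With that
freedom, however, it almost holds: at most the factor $\tau(k)$ is lost.

\section{Large levels}
\label{sec:large}

Let $\omega'$ be the Turing jump of $\omega$, i.e., the halting problem for
machines with oracle $\omega$. Bienvenu, Muchnik, Shen, and Vereshchagin
\cite[Theorem~3]{BMSV} proved that $\limsup_mK(a\mid m)$ equals, to within
$O(1)$, the prefix complexity of $a$ relative to the halting problem; the plain
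version is due to Vereshchagin \cite{Ver}. We repeat their argument in order to
check that it is uniform in the data.

\begin{lemma}\label{lem:limit}
  Both $\limsup_mK^{\omega}(a\mid m)$ and $\limsup_mK(a\mid\omega[m])$ are equal
  to $K^{\omega'}(a)+O(1)$.
\end{lemma}

\begin{proof}
  The first limit is at most the second plus $O(1)$. From $\omega[m]$ we can
  compute the set of $e\le m$ such that the $e$th machine with oracle $\omega$
  halts within $m$ steps without looking beyond $\omega[m]$. These sets converge
  to $\omega'$ pointwise. So for large $m$ they can replace the oracle in the
  computation of a shortest $\omega'$-program for $a$, and the second limit is
  at most $K^{\omega'}(a)+O(1)$.

  For the remaining inequality start from $Q_m(a):=2^{-K^{\omega}(a\mid m)}$ and
  go through all triples $(a,n,r)$ with $r>0$ rational. For each triple replace
  $Q_m(a)$ by $\max(Q_m(a),r)$ for all $m\ge n$, unless this makes the total
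  mass of some $Q_m$ exceed $1$. This exception is enumerable in $\omega$ and
  hence decidable in $\omega'$. Let $Q(a)$ be the supremum of the values $r$
  accepted for $a$ (zero if there are none). Then $Q$ is lower semicomputable in
  $\omega'$ by an algorithm independent of $\omega$. Any finite number of
  accepted changes act together on $Q_m$ for large $m$, and so
  $\sum_aQ(a)\le1$. A triple that changes nothing is accepted, and so
  $Q(a)\ge\liminf_m2^{-K^{\omega}(a\mid m)}$. Now apply the coding theorem.
\end{proof}

\begin{theorem}\label{thm:large}
  Uniformly in $\omega$, $\cL$, $a$, and $k$,
  \begin{align}
    \limsup_{N\to\infty}\lambda_{\omega}(\cL,N)/N
      &=O\bigl(2^{K^{\omega'}(\cL)}\bigr),\label{eq:large-1}\\
    \limsup_{N\to\infty}\lambda_{\omega}(\cT^a,N)/N
      &\asymp2^{K^{\omega'}(a)},\label{eq:large-2}\\
    \limsup_{N\to\infty}F_{\omega}(k,N)/N
      &\asymp2^{k-K(k)+K^{\omega'}(k)}.\label{eq:large-3}
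  \end{align}
\end{theorem}

\begin{proof}
  Apply Lemma~\ref{lem:limit} to an index of $\cL$ attaining $K^{\omega'}(\cL)$.
  We obtain an integer $j\le K^{\omega'}(\cL)+O(1)$ such that
  $K(\cL\mid\omega[m])\le j$ for all large $m$. So for large $N$
  condition~\eqref{eq:main} holds with $\log M=\lceil\log N\rceil+j$. This proves
  \eqref{eq:large-1} and the upper bound in \eqref{eq:large-2}.

  Let $\gamma:=\limsup_n2^{-n}\lambda_{\omega}(\cT^a,2^n)\ge1$ and
  $j:=\lfloor\log\gamma\rfloor+1$. Then
  $\lambda_{\omega}(\cT^a,2^{m-j})\le2^m$ for all large $m$.
  Lemmas~\ref{lem:clock} and~\ref{lem:limit} give $K^{\omega'}(a)\le j+O(1)$.
  This is the lower bound in \eqref{eq:large-2}, even with $N$ restricted to
  powers of two.

  Finally, $K^{\omega'}(k^*)=K^{\omega'}(k)+O(1)$, since $K$ is computable with
  oracle $\omega'$ uniformly in $\omega$. So the upper bound in
  \eqref{eq:large-3} follows from Lemma~\ref{lem:class}(a) and
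  \eqref{eq:large-1}, and the lower bound from \eqref{eq:lower} and the previous
  paragraph.
\end{proof}

The gain over \eqref{eq:VP} can be exponential along every data sequence. If $a$
is the least number with $K(a)\ge n$, then $K(\cT^a)\ge n-O(1)$, whereas the
factor in \eqref{eq:large-2} is $O(n^2)$.

\section{Time randomness}
\label{sec:randomness}

A \emph{randomness-type prediction system} \cite{VP} is a uniformly recursively
enumerable sequence $\Lambda_0\supseteq\Lambda_1\supseteq\cdots$ of subsets of
$\ZZ^*$ such that, for all $\omega$, $l$, and $m$, at most $2^{-m}l$ of
$\omega^1,\ldots,\omega^l$ lie in $\Lambda_m$. By \cite[Theorem~13]{VP} there is
a universal one, $\cD$: for each $\Lambda$ there is $c$ such that
$\Lambda_{m+c}\subseteq\cD_m$ for all $m$. Set
\[
  S_{m,n}:=\{\sigma\in\cD_m\mid1\le|\sigma|\le2^n\}.
\]
We need an online colouring result, which is proved in \cite[proof of
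Theorem~18]{VP} and \cite[Lemma~5.1]{APS}. Given $R$ and an enumeration of a set
$S\subseteq\ZZ^*$ containing at most $R$ prefixes of each $\omega$, one can
effectively split $S$ into $R$ laws. In particular, for $n\ge m$ the set
$S_{m,n}$ splits into $2^{n-m}$ laws, uniformly in $m$ and $n$.

Let $\CCC(\sigma\mid n)$ be the least plain complexity, given $n$, of a program
enumerating a law that contains $\sigma$ (programs are forced to enumerate
prefix-free sets, as in Section~\ref{sec:definitions}). Without the condition
this is the \emph{time complexity} $\CCC(\sigma)$ of \cite{VP}. The following
characterization of $\cD$ is the analogue for time of Martin-L\"of's
characterization of the universal test for finite strings \cite{ML}, and it is
proved along the same lines.

\begin{theorem}\label{thm:ML}
  There is a constant $c$ such that, for all $m\in\NN_0$, all non-empty
  $\sigma$, and $n:=\lceil\log|\sigma|\rceil$,
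  \[
    n-\CCC(\sigma\mid n)\ge m+c
    \quad\Longrightarrow\quad
    \sigma\in\cD_m
    \quad\Longrightarrow\quad
    n-\CCC(\sigma\mid n)\ge m-c.
  \]
\end{theorem}

\begin{proof}
  Let $\Lambda_m$ consist of the non-empty $\sigma$ with
  $\CCC(\sigma\mid n)<n-m-2$. For each value of $n$, fewer than $2^{n-m-2}$
  prefixes of a given $\omega$ qualify. The sum of these bounds over
  $n\le\lceil\log l\rceil$ is at most $2^{-m}l$. So $\Lambda$ is a
  randomness-type system, which gives the first implication.

  If $\sigma\in\cD_m$, then $1\le2^{-m}|\sigma|$, so that $m\le n$, and
  $\sigma\in S_{m,n}$. Write the number of the law containing $\sigma$ as a
  string of exactly $n-m$ bits. Given $n$, this string determines $m$ and the
  law.
\end{proof}

Theorem~14 of \cite{VP} connects $\cD$ with $\cU$: for $m\in\NN$ and non-empty
$\sigma$,
\begin{equation}\label{eq:DU}
  \sigma\in\cD_m\quad\Longrightarrow\quad\sigma\in\cU_{\le c|\sigma|2^{-m}f(m)},
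\end{equation}
where $f(m)=m^2$; it is remarked there that $f(m)=2^{K(m)}$ also works. Our
methods give the exact level.

\begin{theorem}\label{thm:DU}
  Let $H(m,n)$ be the least $M\in\NN$ with $S_{m,n}\subseteq\cU_{\le M}$. There is
  a constant $c_0$ such that, for $n\ge m+c_0$,
  \[
    H(m,n)\asymp2^{n-m+\delta(m,n-m)}.
  \]
  A computable $f:\NN\to\NN$ satisfies \eqref{eq:DU} for some $c$ if and only if
  $\sum_m1/f(m)<\infty$.
\end{theorem}

\begin{proof}
  Consider the system, computable from $m$, whose laws in positions
  $2^v+1,\ldots,2^{v+1}$ cover $S_{m,m+v}$ for each $v\in\NN_0$. The upper bound
  follows from Corollary~\ref{cor:upper} and \eqref{eq:deltas}.

  The sets $\{\sigma\mid2^m\text{ divides }|\sigma|\}$ form a randomness-type
  system. So for some constant $c_1$ the first $2^{n-m-c_1-1}$ laws of the clock
  $\cT^{m+c_1}$ are subsets of $S_{m,n}$; we take $c_0:=c_1+1$. By
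  Lemma~\ref{lem:clock}, for $j\in\NN_0$,
  \begin{equation}\label{eq:H}
    H(m,n)\le2^j\quad\Longrightarrow\quad K(m\mid j)\le j-(n-m)+O(1).
  \end{equation}
  The lower bound now follows from Lemma~\ref{lem:stable}.

  If $\sum_m1/f(m)<\infty$, then $\delta(m,\cdot)\le K(m)+O(1)\le\log f(m)+O(1)$,
  and we obtain \eqref{eq:DU} by taking $n:=\lceil\log|\sigma|\rceil+c_0$.
  Conversely, \eqref{eq:DU} allows us to use \eqref{eq:H} with
  $j=n-m+\lceil\log(cf(m))\rceil$ for every large $n$. So for each $m$ we have
  $K(m\mid j)\le\log f(m)+O(1)$ for all large $j$, and Kraft's inequality bounds
  the partial sums of $\sum_m1/f(m)$.
\end{proof}

The condition $n$ cannot be dropped from Theorem~\ref{thm:ML}. Indeed,
$\sigma\in\cU_{\le O(2^{\CCC(\sigma)})}$ by \cite[Theorem~6]{VP}, and so the
unconditional version would give \eqref{eq:DU} with $f=1$. Thus the system
defined in \cite{VP} by the deficiency $\log|\sigma|-\CCC(\sigma)$ is not
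universal.

\section{Conformal prediction without the IID assumption}
\label{sec:conformal}

A \emph{conformity measure} assigns real scores to the observations in a finite
data sequence, equivariantly under permutations. In particular, equal
observations get equal scores. The \emph{p-value} of the sequence is the fraction
of its observations whose score does not exceed that of the last one. The
corresponding \emph{conformal predictor} outputs the set $\Gamma^{\epsilon}(s)$
of labels $y$ for which the p-value of $(s,y)$ exceeds $\epsilon$.

Set $\Pi_{\cD_m}(s):=\{y\mid(s,y)\notin\cD_m\}$, with $\cD_m:=\ZZ^*$ for $m<0$.
Theorem~19 of \cite{VP} proves the inclusion below for computable $\Gamma$ and
IID data, almost surely from some step on, and with $c$ depending on $\Gamma$.
Because $\mathbf{X}$ is finite, none of these restrictions is needed.

\begin{theorem}\label{thm:conformal}
  There is $c\in\NN$ such that, for every conformal predictor $\Gamma$, every
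  $\epsilon\in(0,1)$, and every situation $s$,
  \[
    \Pi_{\cD_{\lfloor-\log\epsilon\rfloor-c}}(s)\subseteq\Gamma^{\epsilon}(s).
  \]
\end{theorem}

\begin{proof}
  Let $q:=\lceil\log|\ZZ|\rceil$, and let $\Lambda_m$ consist of the non-empty
  $\sigma$ whose last observation occurs in $\sigma$ at most $2^{-m-q}|\sigma|$
  times. If $\omega^i\in\Lambda_m$ and $i\le l$, the $i$th observation is among
  the first $2^{-m-q}l$ occurrences of its value. There are at most
  $|\ZZ|2^{-m-q}l\le2^{-m}l$ such $i$. So $\Lambda$ is a randomness-type system,
  and $\Lambda_{m+c_1}\subseteq\cD_m$ for some $c_1$ and all $m\ge0$.

  Set $c:=c_1+q$ and $m:=\lfloor-\log\epsilon\rfloor-c$. If $m<0$ there is
  nothing to prove. If $m\ge0$ and $y\notin\Gamma^{\epsilon}(s)$, the relative
  frequency of the last observation in $(s,y)$ is at most the p-value, and hence
  at most $\epsilon\le2^{-m-c}$. Therefore
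  $(s,y)\in\Lambda_{m+c_1}\subseteq\cD_m$.
\end{proof}

\section{Conclusion}

We have found the price of universality to within a constant factor in the worst
case, in the best case, and asymptotically along each data sequence. For a given
level and a given data sequence, Theorem~\ref{thm:individual} leaves a factor
polylogarithmic in $k$, and Theorem~\ref{thm:log} shows that the upper bound is
not always attained. It would be interesting to find a simple expression that is
exact in this case too.

The constant in Theorem~\ref{thm:conformal} grows with the size of the object
space, and that proof says nothing about infinite object spaces. Like \cite{VP},
we have placed no limits on computation. The savings in
Sections~\ref{sec:constant} and~\ref{sec:large} rely on very long computations,
and we do not know how much of them survives under time bounds.

\begin{thebibliography}{99}

\bibitem{Andreev}
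M.~Andreev.
Busy beavers and Kolmogorov complexity.
arXiv:1703.05170, 2017.

\bibitem{APS}
M.~Andreev, G.~Posobin, and A.~Shen.
Plain stopping time and conditional complexities revisited.
In \emph{Proceedings of MFCS 2018}. arXiv:1708.08100.

\bibitem{BS1}
B.~Bauwens and A.~Shen.
An additivity theorem for plain Kolmogorov complexity.
\emph{Theory of Computing Systems}, 52, 2013. arXiv:1111.4372.

\bibitem{BS2}
B.~Bauwens and A.~Shen.
Complexity of complexity and strings with maximal plain and prefix Kolmogorov
complexity.
\emph{Journal of Symbolic Logic}, 79, 2014. arXiv:1202.6668.

\bibitem{BMSV}
L.~Bienvenu, A.~Muchnik, A.~Shen, and N.~Vereshchagin.
Limit complexities revisited [once more].
arXiv:1204.0201, 2012.

\bibitem{CHS}
A.~Chernov, M.~Hutter, and J.~Schmidhuber.
Algorithmic complexity bounds on future prediction errors.
\emph{Information and Computation}, 205:242--261, 2007.

\bibitem{DH}
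R.~G. Downey and D.~R. Hirschfeldt.
\emph{Algorithmic Randomness and Complexity}.
Springer, 2010.

\bibitem{Gacs}
P.~G\'acs.
On the relation between descriptional complexity and algorithmic probability.
\emph{Theoretical Computer Science}, 22:71--93, 1983.

\bibitem{ML}
P.~Martin-L\"of.
The definition of random sequences.
\emph{Information and Control}, 9:602--619, 1966.

\bibitem{Ver}
N.~K. Vereshchagin.
Kolmogorov complexity conditional to large integers.
\emph{Theoretical Computer Science}, 271:59--67, 2002.

\bibitem{VP}
V.~Vovk and D.~Pavlovic.
Universal probability-free prediction.
\emph{Annals of Mathematics and Artificial Intelligence}, 81(1--2), 2017.
arXiv:1603.04283. Theorem numbers refer to the extended arXiv version.

\end{thebibliography}

\end{document}
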